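\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\alph*),leftmargin=*}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Dsf{\mathsf{D}}
\def\Fsf{\mathsf{F}}
\def\Gsf{\mathsf{G}}
\def\Hsf{\mathsf{H}}
\def\Isf{\mathsf{I}}
\def\Psf{\mathsf{P}}
\def\Usf{\mathsf{U}}
\def\Lcal{\mathcal{L}}
\def\zer{\mathsf{zer}}
\def\ii{\mathrm{i}}
\def\del{\,\mathrm{d}}

\title{A Sharp Residual Floor for Regularization by Denoising\\ with Absolute-Error Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem for SIMBA, a minibatch algorithm for regularization by denoising, assumes a nonexpansive denoiser. The denoiser that accompanies it is trained with the squared error plus $\rho$ times the absolute error. We determine what can be guaranteed if one assumes instead that training is perfect and that the image prior is log-concave. For $\rho=0$ and a smooth convex data term, reconstruction is convex minimization. For every $\rho>0$, the worst-case fixed-point residual has a floor $\beta=\tau\sigma\, b(\rho/\sigma)\sqrt n$. Here $n$ is the number of pixels, $\tau$ the regularization weight, $\sigma$ the noise level, and $b$ an explicit function given by truncated Gaussians. With small steps, SIMBA brings its root-mean-square residual down to essentially $\beta$. We construct strongly log-concave priors for which SIMBA, started at zero with the exact denoiser, stays above $(1-\varepsilon)\beta$ forever. We then prove that any randomized algorithm needs $\exp(\Omega(\sqrt n))$ denoiser calls to go below $(1-\varepsilon)\beta$, even for priors with polynomial condition number. This last result is for a quadratic data term whose curvature is a sufficiently large multiple of $\tau$, and for calls answered to within $\sigma e^{-n}$.
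\end{abstract}

\section{Introduction}

Many methods in computational imaging combine a model of the instrument with a learned denoiser. Two standard frameworks are \emph{plug-and-play priors (PnP)}~\cite{pnp} and \emph{regularization by denoising (RED)}~\cite{red}. In RED, the reconstruction is an image at which the gradient of the data term balances the denoising residual. Progress is measured by the \emph{fixed-point residual}, the size of the remaining imbalance.

Wu \emph{et al.}~\cite{simba} introduced SIMBA to apply RED to large tomographic datasets. They proved that its average squared residual can be made $O(1/\sqrt t)$ in $t$ iterations when the denoiser is nonexpansive, and observed that it often converges without this hypothesis. Their network is trained with the mean squared error plus $\rho$ times the mean absolute error, with $\rho=0$ in simulations and $\rho=1$ on experimental data. The widely used DRUNet is trained with the absolute error alone~\cite{drunet}, a case that we denote by $\rho=\infty$.

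One would like to replace nonexpansiveness by the hypothesis that the denoiser is well trained. A favorable test is the \emph{ideal denoiser}, which minimizes the expected training loss exactly, for a log-concave prior. When $\rho=0$, RED is then smooth convex minimization. When $\rho>0$, the ideal denoiser lies between the posterior mean and the posterior median of each pixel. Treating its distance from the mean as an arbitrary error gives a guarantee with a floor. It is natural to suspect that this floor is an artifact of the analysis, since the error is determined by the same convex potential as the mean.

In this paper, we show that the floor is real and find its exact value $\beta$, for every $\rho\in(0,\infty]$. Theorem~\ref{thm:upper} shows that SIMBA reaches $\beta$, up to terms that vanish with small steps and many iterations, for every log-concave prior and every smooth convex data term that is bounded below. Our main results are two matching lower bounds. Theorem~\ref{thm:cycle} gives a strongly log-concave prior for which SIMBA, started at zero with any step-sizes in $(0,1/\tau]$, never goes below $(1-\varepsilon)\beta$. Theorem~\ref{thm:lower} shows that no algorithm can guarantee a residual below $(1-\varepsilon)\beta$ with $\exp(o(\sqrt n))$ denoiser calls. It assumes that the curvature of the data term is large relative to $\tau$, and it allows exponentially small errors in the answers. Both results rest on a construction that embeds an arbitrary Lipschitz pattern of forces in the ideal denoiser of a strongly log-concave prior.

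These are worst-case statements. They limit how far the theory of~\cite{simba} can be extended, and do not assert that a particular trained network fails on tomographic data.

Section~\ref{sec:background} reviews RED, ideal denoisers, and earlier lower bounds. Section~\ref{sec:construction} describes the construction, Section~\ref{sec:analysis} states the three theorems, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Background}
\label{sec:background}

We first recall the algorithm and its guarantee, then define the denoisers that we study. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\subsection{Regularization by Denoising}

Given a data term $g=\frac1I\sum_{i=1}^I g_i$ on $\R^n$, a denoiser $\Dsf$, and $\tau>0$, RED seeks a point in the zero set $\zer(\Gsf)$ of
\begin{equation}
\label{eq:G}
\Gsf(x)=\nabla g(x)+\tau(x-\Dsf(x)).
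\end{equation}
SIMBA replaces $\nabla g$ by the average $\widehat\nabla g$ of $B$ randomly selected component gradients and iterates
\[
x^k=x^{k-1}-\gamma\big[\widehat\nabla g(x^{k-1})+\tau(x^{k-1}-\Dsf(x^{k-1}))\big].
\]
Suppose that the $g_i$ are convex with $L$-Lipschitz gradients, $\widehat\nabla g$ is unbiased with variance at most $\nu^2/B$, $\Dsf$ is nonexpansive, and $x^*\in\zer(\Gsf)$. For $\gamma\le1/(L+2\tau)$, Theorem~1 of~\cite{simba} states that
\begin{equation}
\label{eq:simba}
\E\Big[\frac1t\sum_{k=1}^t\|\Gsf(x^{k-1})\|^2\Big]\le(L+2\tau)\Big[\frac{\|x^0-x^*\|^2}{\gamma t}+\frac{\gamma\nu^2}{B}\Big].
\end{equation}

\subsection{Ideal Denoisers}

Let $X$ have density $e^{-V}$, and let $Y$ be $X$ plus white Gaussian noise of variance $\sigma^2$. The ideal denoiser $\Dsf_\rho$ minimizes the population version of the loss in~\cite{simba},
\[
\E\big[\|\Dsf(Y)-X\|^2+\rho\|\Dsf(Y)-X\|_1\big],
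\]
over all measurable maps. The problem separates over pixels. For a log-concave density $\mu$ on $\R$ with mean $\bar\mu$ and distribution function $\Phi_\mu$, let $M_\rho(\mu)$ be the unique solution $M$ of
\begin{equation}
\label{eq:M}
\bar\mu-M=\rho\big(\Phi_\mu(M)-\tfrac12\big),
\end{equation}
and let $M_\infty(\mu)$ be the median. The point $M_\rho(\mu)$ lies between the mean and the median. By the first-order optimality condition, the $i$th coordinate of $\Dsf_\rho(y)$ is $M_\rho$ of the law of $X_i$ given $Y=y$.

The posterior mean $\Dsf_0$ is well understood. It is a proximal map~\cite{gribonval}, and its residual is a gradient by Tweedie's formula~\cite{reehorst}. This structure underlies the convergence results of~\cite{xu,laumont,pritchard1} and, for log-concave priors, of~\cite{pesme}. Similar structure can be imposed through the architecture, independently of the training loss~\cite{hurault,pritchard2}. For the absolute error, Barnes \emph{et al.}~\cite{barnes} showed in one dimension that only Gaussian priors have a linear posterior median. We know of no earlier nonconvergence example or query lower bound for RED with the ideal denoiser $\Dsf_\rho$ of a log-concave prior.

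\subsection{Query Lower Bounds}

Hirsch, Papadimitriou, and Vavasis~\cite{hpv} proved that finding approximate fixed points of general Lipschitz maps takes exponentially many queries. Rubinstein~\cite{rubinstein} adapted their hidden path to a small constant accuracy in the normalized Euclidean norm, and Bernasconi \emph{et al.}~\cite{bernasconi} recently obtained exponential bounds for min-max optimization. We borrow the idea of a hidden path, together with the standard argument in which each query reveals one random direction~\cite{nemirovski,carmon}. Our setting adds two requirements. The hard map must be the ideal denoiser of a log-concave prior. Also, to match the constant in $\beta$, nearly every pixel must be displaced by nearly the largest possible amount.

\section{Proposed Construction}
\label{sec:construction}

We first find how far $\Dsf_\rho$ can be from $\Dsf_0$ in one pixel. We then build priors that nearly attain this distance, with signs of our choice. In this section $\sigma=1$. Dividing all images by $\sigma$ reduces the general case to this one, with $\rho/\sigma$ in place of $\rho$.

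\subsection{The Largest Displacement of One Pixel}

Let $\Lcal$ be the class of probability densities on $\R$ equal to $e^{-x^2/2}$ times a log-concave function. It contains every one-pixel posterior of a log-concave prior. Define
\begin{equation}
\label{eq:b}
b(\rho)=\sup_{\mu\in\Lcal}|M_\rho(\mu)-\bar\mu|.
\end{equation}

\begin{proposition}
\label{prop:b}
Let $\mu_a$ be the standard Gaussian law conditioned on $[a,\infty)$. For every $\rho\in(0,\infty]$,
\[
b(\rho)=\sup_{a\in\R}\big(\bar\mu_a-M_\rho(\mu_a)\big)\in(0,1].
\]
Moreover, $b(\rho)\le(\frac12-\frac1e)\rho$, and $b(\rho)/\rho\to\frac12-\frac1e$ as $\rho\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:b}. Evaluating the supremum numerically gives $b(\infty)\approx0.124$; we do not use this value.

\subsection{Priors with a Prescribed Drift}

Split the $n=md$ pixels into $d$ blocks of size $m$, and write $x_{ji}$ for pixel $i$ of block $j$. Let $\bar x\in\R^d$ be the vector of block averages, and let $\Psf$ be the orthogonal projector onto block-constant images. Our priors have the form
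\begin{equation}
\label{eq:prior}
e^{-V(x)}\propto\int_{\R^d}e^{-E(x,z)}\del z,\qquad
E(x,z)=\frac\alpha2\|x\|^2+\sum_{j,i}v\big(x_{ji}-z_j;\Theta_j(z)\big).
\end{equation}
Here $z_j$ is the brightness of block $j$. The convex potential $v(\cdot\,;\theta)$ describes a texture whose skewness is controlled by $\theta\in[-1,1]$.

When $\alpha$ is small and $\Theta$ varies slowly, the posterior mean nearly preserves the brightness of each block. The denoiser $\Dsf_\rho$ does not, because skewness moves all pixels of a block in the same direction. We let $\Theta$ vary on the length scale $1/\alpha$. This costs only order $\alpha^2$ in the curvature of $E$, which the first term absorbs. The drift, however, remains of order one.

\begin{proposition}
\label{prop:real}
Fix $\rho\in(0,\infty]$ and $0<\eta<b(\rho)/2$. There are an integer $m\ge2$ and constants $C,S_0$ with the following property. Let $d\ge1$ and $S\ge\max\{S_0,d\}$, and set
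\[
n=md,\qquad\alpha=S^{-11},\qquad\zeta(y)=\frac{\alpha}{1+\alpha}\,\bar y.
\]
Call $\Fsf:\R^d\to[-1,1]^d$ \emph{admissible} if $\|\Fsf(\zeta)-\Fsf(\zeta')\|_1\le S^3\|\zeta-\zeta'\|$ for all $\zeta,\zeta'$. There is a number $b'\in[b(\rho)-\eta,b(\rho)]$, and for each admissible $\Fsf$ a smooth prior with $\frac\alpha2\Isf\preceq\nabla^2V\preceq C\Isf$, such that the ideal denoiser $\Dsf^\Fsf_\rho$ and its residual $\Hsf^\Fsf=\Isf-\Dsf^\Fsf_\rho$ satisfy the following.
\begin{enumerate}
\item If $y$ is block-constant and $\zeta=\zeta(y)$, then $\Hsf^\Fsf(y)$ is block-constant with values $\zeta_j-\Usf_j(\zeta)$, where $|\Usf_j(\zeta)|\le2$ and
\[
|\Usf_j(\zeta)-b'\Fsf_j(\zeta)|\le CS^{-3/4}\quad\text{whenever }|\Fsf_j(\zeta)|=1.
\]
\item For every $y$, we have $\|\Hsf^\Fsf(y)-\Hsf^\Fsf(\Psf y)\|\le C\|y-\Psf y\|+CS^{-3/4}\sqrt n$.
\item If admissible fields $\Fsf$ and $\Fsf'$ agree on the ball of radius $1/S$ around $\zeta(y)$, then
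$\|\Dsf^\Fsf_\rho(y)-\Dsf^{\Fsf'}_\rho(y)\|_\infty\le5e^{-S^2/18}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:real}. The field $\Fsf$ need not be a gradient or monotone. A rotating field will trap SIMBA, and a field with a hidden path will give the query lower bound.

\section{Convergence Analysis}
\label{sec:analysis}

We now return to a general noise level $\sigma$. We list the assumptions first and then give the upper bound and the two lower bounds.

\begin{assumption}
\label{as:data}
The function $g$ is convex and bounded below, and $\nabla g$ is $L$-Lipschitz. Conditionally on the past, each minibatch gradient is unbiased and has variance at most $\nu^2/B$.
\end{assumption}

Apart from boundedness below, which holds for least squares, these conditions follow from those of~\cite{simba}.

\begin{assumption}
\label{as:ideal}
The denoiser in~\eqref{eq:G} is the ideal denoiser $\Dsf_\rho$, with $\rho\in(0,\infty]$, of a log-concave probability density on $\R^n$.
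\end{assumption}

This takes the place of nonexpansiveness. Under the two assumptions, the RED problem with the posterior mean $\Dsf_0$ has a solution, which we denote by $x^\circ$ (Proposition~\ref{prop:f}). Define
\[
\beta=\tau\sigma\,b(\rho/\sigma)\sqrt n.
\]

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:ideal}, the iterates of SIMBA with a step-size $0<\gamma\le1/(L+\tau)$ satisfy, for every $t\ge1$,
\[
\Big(\E\Big[\frac1t\sum_{k=1}^t\|\Gsf(x^{k-1})\|^2\Big]\Big)^{1/2}
\le\big(1+\gamma(L+\tau)\big)\beta+\Big((L+\tau)\Big[\frac{\|x^0-x^\circ\|^2}{\gamma t}+\frac{\gamma\nu^2}{B}\Big]\Big)^{1/2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, is the usual descent argument for biased gradients; see, for example,~\cite{ajalloeian,laumont}. With $\gamma=1/[(L+\tau)\sqrt t]$, the right side is $\beta+O(t^{-1/4})$. This is the rate in~\eqref{eq:simba} with $\beta$ added. The next theorem shows that $\beta$ cannot be replaced by any smaller multiple of itself.

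\begin{theorem}
\label{thm:cycle}
Fix $\rho\in(0,\infty]$, $\sigma,\tau>0$, and $\varepsilon\in(0,1)$. There is a block size $m$ such that, for every sufficiently large multiple $n$ of $m$, some smooth strongly log-concave prior on $\R^n$ has the following property. Let $\Dsf=\Dsf_\rho$ and $g_i(x)=\frac12\|A_ix\|^2$, where the $A_i$ are any matrices with $A_i\Psf=0$. Then $\zer(\Gsf)\neq\varnothing$, but SIMBA started at $x^0=0$, with any minibatches and any sequence of step-sizes in $(0,1/\tau]$, satisfies
\[
\|\Gsf(x^k)\|\ge(1-\varepsilon)\beta\qquad\text{for all }k\ge0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cycle}. The condition $A_i\Psf=0$ says that the measurements miss the block averages. It is a stronger form of the blindness to the DC component in the forward model of~\cite{simba}. It allows $g=0$, so Theorem~\ref{thm:cycle} applies for every value of $L$.

One might hope to pass the floor with momentum, anchoring, or some other method. Our last result rules this out when $L/\tau$ is large. The algorithm knows $g,\rho,\sigma,\tau$, has unlimited computation, and may call the denoiser adaptively at arbitrary points of $\R^n$.

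\begin{theorem}
\label{thm:lower}
Fix $\rho\in(0,\infty]$, $\sigma,\tau>0$, and $\varepsilon\in(0,1)$. There are a block size $m$ and constants $c,C>0$, depending only on $\rho/\sigma$ and $\varepsilon$, such that the following holds for all sufficiently large multiples $n$ of $m$. Let $L\ge C\tau$ and $g(x)=\frac L2\|x-\Psf x\|^2$. For every randomized algorithm making at most $e^{c\sqrt n}$ denoiser calls, there are a smooth prior $e^{-V}$ and a map $\widetilde\Dsf$ such that, with $\Gsf$ defined by $\Dsf_\rho$:
\begin{enumerate}
\item $n^{-11}\Isf\preceq\sigma^2\nabla^2V\preceq C\Isf$, and $\|\widetilde\Dsf(y)-\Dsf_\rho(y)\|\le\sigma e^{-n}$ for all $y$;
\item $\zer(\Gsf)$ is nonempty, and its points and $x^\circ$ have norm at most $\sigma n^{12}$;
\item when its calls are answered by $\widetilde\Dsf$, the algorithm returns a point $\widehat x$ with $\|\Gsf(\widehat x)\|\ge(1-\varepsilon)\beta$, with probability at least $1-e^{-c\sqrt n}$.
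\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The proof of Theorem~\ref{thm:upper} uses only the distance from the denoiser to $\Dsf_0$, so it also applies to $\widetilde\Dsf$, with $\beta+\tau\sigma e^{-n}$ in place of $\beta$. Thus, on the class described by (a) and (b), with $L/\tau\ge C$ fixed, a residual of $(1+\varepsilon)\beta$ takes polynomially many calls, whereas a residual below $(1-\varepsilon)\beta$ takes $\exp(\Omega(\sqrt n))$. With $\Dsf_0$ and the same priors, the same argument gives any inverse-polynomial residual in polynomially many calls.

\section{Conclusion}
\label{sec:conclusion}

Once the training loss contains an absolute-error term, perfect training and a log-concave prior do not suffice for the convergence of SIMBA. They guarantee the residual $\beta$, and in the worst case no smaller multiple of it. For small $\rho/\sigma$, this is about $(\frac12-\frac1e)\tau\rho$ per pixel in root mean square. We have not determined whether Theorem~\ref{thm:lower} holds for small $L/\tau$, for exact real-valued answers, or with $n$ in place of $\sqrt n$ in the exponent. It would also be useful to identify structured priors for which the floor disappears.

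\appendix

\section{Background Material}

In all appendices we rescale to $\sigma=1$ and write $b=b(\rho)$. We denote the standard Gaussian density and distribution function by $\phi$ and $\Phi$. Total variation distance means the largest difference between the probabilities of an event. We use four classical facts.

\begin{proposition}
\label{prop:known}
\leavevmode
\begin{enumerate}
\item Marginals of integrable log-concave functions are log-concave~\cite{prekopa}.
\item A density whose negative logarithm is $\kappa$-strongly convex has covariance at most $\kappa^{-1}\Isf$~\cite{bl}.
\item A log-concave density $\mu$ on $\R$ satisfies $1/e\le\Phi_\mu(\bar\mu)\le1-1/e$~\cite{grunbaum,lv}.
\item A density $\mu\in\Lcal$ satisfies $\mu(x)\ge\phi(\Phi^{-1}(\Phi_\mu(x)))$ wherever $0<\Phi_\mu(x)<1$~\cite{bakry}.
\end{enumerate}
\end{proposition}

By (a), the one-pixel posteriors of a log-concave prior belong to $\Lcal$. The Jacobian of $\Dsf_0$ is the posterior covariance, which lies between $0$ and $\Isf$ by (b). We record some elementary consequences.

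\begin{proposition}
\label{prop:stab}
If $\mu,\mu'\in\Lcal$ have total variation distance $\delta\le1/10$, then
\[
|M_\rho(\mu)-M_\rho(\mu')|\le\max\{|\bar\mu-\bar\mu'|,4\delta\}\le3\sqrt\delta.
\]
For a log-concave prior, each coordinate of $\Dsf_\rho$ is a $2$-Lipschitz function of $y$.
\end{proposition}

\begin{proof}
Couple the two laws so that they differ with probability $\delta$. Their variances are at most one, so Cauchy--Schwarz gives $|\bar\mu-\bar\mu'|\le\sqrt\delta\,(2+|\bar\mu-\bar\mu'|)$. This implies the second inequality.

For the first, suppose that $M=M_\rho(\mu)<M'=M_\rho(\mu')$. If $\Phi_{\mu'}(M')>\Phi_\mu(M)$, then $\rho$ is finite and~\eqref{eq:M} gives $M'-M\le\bar\mu'-\bar\mu$. Otherwise $\Phi_\mu(M')\le\Phi_\mu(M)+\delta$. By Proposition~\ref{prop:known}(c), $\Phi_\mu$ then takes values in $[1/e,1.1-1/e]$ on $[M,M']$. By part (d), $\mu\ge1/4$ there, so $M'-M\le4\delta$.

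Along the segment from $y$ to $y'$, the posterior probability of a set $A$ has derivative $\operatorname{Cov}(1_A,\langle y'-y,X\rangle)$, of magnitude at most $\|y'-y\|/2$. Since $\Dsf_0$ is nonexpansive, the first inequality gives the Lipschitz bound for nearby points, and hence for all points.
\end{proof}

\begin{proposition}
\label{prop:f}
Let $g$ be convex and bounded below with $L$-Lipschitz gradient, and let Assumption~\ref{as:ideal} hold. Let $p_Y$ be the density of $Y$ and set $f=g-\tau\log p_Y$. Then $f$ is convex, has an $(L+\tau)$-Lipschitz gradient and a minimizer $x^\circ$, and
\begin{equation}
\label{eq:bias}
\nabla f=\nabla g+\tau(\Isf-\Dsf_0),\qquad\|\Gsf(x)-\nabla f(x)\|\le\beta\quad\text{for all }x.
\end{equation}
If $V$ is $\kappa$-strongly convex, then $f$ is $\tau\kappa/(1+\kappa)$-strongly convex and $\zer(\Gsf)\ne\varnothing$.
\end{proposition}

\begin{proof}
The identity is Tweedie's formula, and the inequality follows from~\eqref{eq:b}. The curvature bounds follow from Proposition~\ref{prop:known}(b). A minimizer exists because $p_Y$ vanishes at infinity. In the strongly convex case, $\nabla f$ has a Lipschitz inverse on $\R^n$. The map $x\mapsto(\nabla f)^{-1}(\tau\Dsf_\rho(x)-\tau\Dsf_0(x))$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, which is a zero of $\Gsf$.
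\end{proof}

\section{Proof of Proposition~\ref{prop:b}}
\label{app:b}

We use a mass-shifting comparison in the spirit of Gr\"unbaum~\cite{grunbaum}. Let $\mu\in\Lcal$, $M=M_\rho(\mu)$, and $q=\Phi_\mu(M)$. By reflection, it suffices to treat $\bar\mu>M$.

\begin{enumerate}
\item The hazard rate $\phi/(1-\Phi)$ takes every positive value. Hence there is a function $r(x)=c\,\phi(x-t)$ with $r(M)=\mu(M)$ and $\int_M^\infty r=1-q$. The function $\log(\mu/r)$ is concave and vanishes at $M$. If it were positive somewhere to the left of $M$, it would be negative everywhere to the right, contradicting the equality of masses. So $\mu\le r$ to the left of $M$. To the right, the set $\{\mu\ge r\}$ is an interval starting at $M$, so $\int_M^x(\mu-r)\ge0$ for $x\ge M$.

\item Restrict $r$ to a half-line $[a,\infty)$, possibly with $a=-\infty$, so that $\int_a^Mr=q$. This gives a probability density $\mu'$. By (a), $\Phi_{\mu'}\le\Phi_\mu$, with equality at $M$. Therefore $\bar\mu'\ge\bar\mu$. If $\rho=\infty$, both medians equal $M$. If $\rho<\infty$, then~\eqref{eq:M} gives $M'=M_\rho(\mu')\ge M$, and so
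\[
\bar\mu'-M'=\rho\big(\Phi_{\mu'}(M')-\tfrac12\big)\ge\rho\big(q-\tfrac12\big)=\bar\mu-M.
\]
In both cases the gap has not decreased. It is positive, so $a$ is finite and $\mu'$ is a translate of a truncated standard Gaussian. This proves the formula.

\item The mean of the half-Gaussian exceeds its median, so $b>0$. The distance between a mean and a median is at most the standard deviation, so $b\le1$. Equation~\eqref{eq:M} and Proposition~\ref{prop:known}(c) give $b\le(\frac12-\frac1e)\rho$. For fixed $a$, the gap of $\mu_a$ divided by $\rho$ tends to $\Phi_{\mu_a}(\bar\mu_a)-\frac12$ as $\rho\to0$. If $X\sim\mu_a$, then $a(X-a)$ tends to a standard exponential variable as $a\to\infty$, in law and in expectation. Hence $\Phi_{\mu_a}(\bar\mu_a)\to1-1/e$.\hfill$\square$
\end{enumerate}

\section{Proof of Proposition~\ref{prop:real}}
\label{app:real}

Constants denoted by $C$ depend only on $\rho$ and $\eta$. We increase $S_0$ finitely many times.

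\begin{enumerate}
\item \emph{The texture.} Choose $a$ with $\bar\mu_a-M_\rho(\mu_a)>b-\eta$, and put $\lambda_0=\bar\mu_a$ and $x_0=\lambda_0-a$. Let $\pi_\lambda$ be the density proportional to $e^{-x^2/2+\lambda x}1_{x\le x_0}$. Then $\pi_{\lambda_0}$ is the law of $\lambda_0-X$ for $X\sim\mu_a$. It has mean zero and $M_\rho(\pi_{\lambda_0})>b-\eta$.

Define $v_{k,\lambda}$ by convolving the convex function
\[
\max\{-\lambda x+k(x-x_0)_+,\;x^2-k\}
\]
with a smooth even probability density supported on $[-k^{-2},k^{-2}]$, and then adding $x^2/k$. We have $v_{k,\lambda}(x)\ge-\lambda x$. If $k\to\infty$ and $\lambda_k\to\lambda$, dominated convergence shows that the law proportional to $\exp(-x^2/2-v_{k,\lambda_k}(x))$ tends to $\pi_\lambda$ in total variation, and that its mean converges as well. The mean of $\pi_\lambda$ is strictly increasing in $\lambda$. By the intermediate value theorem, we can therefore choose $\lambda_k\to\lambda_0$ so that these laws have mean zero for all large $k$.

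By Proposition~\ref{prop:stab}, some $v=v_{k,\lambda_k}$ has the following properties. It is smooth, with $0<\kappa\le v''\le C$. Outside a compact set it equals $Ax^2+A'$, where $A\ge1$. The density $\mu\propto e^{-x^2/2-v}$ has mean zero and $M_\rho(\mu)>b-\eta$. Set
\[
v(w;\theta)=\tfrac{1+\theta}2v(w)+\tfrac{1-\theta}2v(-w),\qquad\theta\in[-1,1].
\]
Then $v_o=\partial_\theta v$ is a smooth compactly supported function of $w$ alone, and $|v(w;\theta)-Aw^2|\le C$.

\item \emph{One block.} Consider the law of $(x,z)\in\R^m\times\R$ with density proportional to
\begin{equation}
\label{eq:block}
\exp\Big(-\frac{1+\alpha}2\|x\|^2-\sum_{i=1}^mv(x_i-z;\theta)\Big).
\end{equation}
The law of $x_1$ is in $\Lcal$; let $\Delta(\theta)$ be its value of $M_\rho$. The derivative of~\eqref{eq:block} in the direction $(1,\dots,1)\in\R^{m+1}$ integrates to zero, so $\E\sum_ix_i=0$. By symmetry $\E x_1=0$, and therefore $|\Delta(\theta)|\le b$. By reflection, $\Delta(-1)=-\Delta(1)$.

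Take $\theta=1$ and, for the moment, $\alpha=0$. The density of $z$ is proportional to $e^{-m\Psi(z)}$, where
\[
\Psi(z)=-\log\int e^{-x^2/2-v(x-z)}\del x.
\]
By Proposition~\ref{prop:known}(a), $\Psi$ is strongly convex. Integration by parts gives $\Psi'(0)=-\int v'\del\mu=\bar\mu=0$. Hence $z\to0$ in probability as $m\to\infty$. The conditional law of $x_1$ given $z$ does not depend on $m$, is continuous in $z$ in total variation, and equals $\mu$ at $z=0$. Thus the law of $x_1$ tends to $\mu$ in total variation.

Fix $m\ge2$ with $\Delta(1)>b-\eta$. By dominated convergence and Proposition~\ref{prop:stab}, this inequality persists for $0<\alpha\le S_0^{-11}$. We put $b'=\Delta(1)$.

\item \emph{The prior.} Let $\xi\in\R^d$ have independent coordinates with a fixed smooth density supported on $[-1,1]$. Use~\eqref{eq:prior} with
\[
\Theta(z)=\E\,\Fsf(\alpha z+S^{-5}\xi).
\]
Its Jacobian satisfies $\|\nabla\Theta\|\le\alpha S^3$. Placing one derivative on $\Fsf$ and one on the density of $S^{-5}\xi$ gives $|\partial_k\partial_l\Theta_j|\le C\alpha^2S^8$. Since $d\le S$,
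\begin{equation}
\label{eq:slow}
\|\nabla\Theta\|^2+\sum_j\|\nabla^2\Theta_j\|\le C\alpha^2S^{10}=C\alpha/S.
\end{equation}
For a direction $(\dot x,\dot z)$, put $w_{ji}=x_{ji}-z_j$, $\dot w_{ji}=\dot x_{ji}-\dot z_j$, and $\dot\theta=\nabla\Theta\,\dot z$. The second derivative of $E$ in this direction is at least
\begin{align*}
&\alpha\|\dot x\|^2+\kappa\|\dot w\|^2+\sum_{j,i}\big[2v_o'(w_{ji})\dot w_{ji}\dot\theta_j+v_o(w_{ji})\langle\dot z,\nabla^2\Theta_j\dot z\rangle\big]\\
&\qquad\ge\alpha\|\dot x\|^2+\frac\kappa2\|\dot w\|^2-\frac{C\alpha}{S}\,m\|\dot z\|^2\;\ge\;\frac\alpha2\|\dot x\|^2.
\end{align*}
Here we used Young's inequality, \eqref{eq:slow}, and $m\|\dot z\|^2\le2\|\dot x\|^2+2\|\dot w\|^2$. Thus $E-\frac\alpha4\|x\|^2$ is jointly convex, and Proposition~\ref{prop:known}(a) gives $\nabla^2V\succeq\frac\alpha2\Isf$. Also,
\[
\nabla^2V=\E[\nabla_x^2E\mid x]-\operatorname{Cov}(\nabla_xE\mid x)\preceq C\Isf.
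\]

\item \emph{Localization.} Fix any $y\in\R^n$ and let $y'=y/(1+\alpha)$, so that $\alpha\bar y'=\zeta(y)$. The posterior of $(x,z)$ is proportional to
\begin{equation}
\label{eq:post}
\exp\Big(-\frac{1+\alpha}2\|x-y'\|^2-\sum_{j,i}v(x_{ji}-z_j;\Theta_j(z))\Big).
\end{equation}
Replacing each $v(w;\theta)$ by $Aw^2$ changes the normalized density by a factor of at most $e^{Cn}$. Under the resulting Gaussian law, $z$ has mean $\bar y'$ and independent coordinates of variance at most $2$. A Chernoff bound and $n\le mS$ show that the event $\mathcal E=\{\|z-\bar y'\|\le S\}$ fails with posterior probability at most
\[
e^{Cn}\,2^{d/2}e^{-S^2/8}\le e^{-S^2/9}.
\]
On $\mathcal E$, the vector $\Theta(z)$ is an average of values of $\Fsf$ at distance at most $\alpha S+S^{-9/2}\le2S^{-9/2}$ from $\zeta(y)$. If $\Fsf$ and $\Fsf'$ agree on that ball, their posteriors conditioned on $\mathcal E$ coincide. The two posteriors are then within $2e^{-S^2/9}$ in total variation, and Proposition~\ref{prop:stab} proves claim (c).

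\item \emph{Freezing the field.} Let $\theta=\Fsf(\zeta(y))$, viewed as a constant admissible field. On $\mathcal E$ we have $\|\Theta(z)-\theta\|_1\le2S^{-3/2}$, so the exponents in~\eqref{eq:post} for $\Fsf$ and for $\theta$ differ by at most $CS^{-3/2}$. The tail bound of the previous step applies to both posteriors, which are therefore within $CS^{-3/2}$ in total variation. By Proposition~\ref{prop:stab},
\begin{equation}
\label{eq:freeze}
\|\Dsf^\Fsf_\rho(y)-\Dsf^\theta_\rho(y)\|_\infty\le CS^{-3/4}.
\end{equation}
The prior for $\theta$ is a product over blocks. If $y$ is block-constant, its posterior on block $j$ is~\eqref{eq:block} translated by $\bar y_j'$. Hence $y-\Dsf_\rho^\theta(y)$ has block values $\zeta_j-\Delta(\theta_j)$. The vector $\Dsf^\Fsf_\rho(y)$ is also block-constant, because~\eqref{eq:prior} is invariant under permutations within blocks. Together with~\eqref{eq:freeze}, this proves claim (a).

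Finally, $\zeta(y)=\zeta(\Psf y)$, so~\eqref{eq:freeze} holds at $y$ and at $\Psf y$ with the same $\theta$. Applying Proposition~\ref{prop:stab} in each block shows that $\Dsf_\rho^\theta$ is $2\sqrt m$-Lipschitz. This proves claim (b).\hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Put $\Lambda=L+\tau$, and let $R$ be the left side of the claimed bound.

\begin{enumerate}
\item By~\eqref{eq:bias}, $\langle\nabla f,\Gsf\rangle\ge\|\Gsf\|^2-\beta\|\Gsf\|$. For one step from $x$ to $x^+$, smoothness and Assumption~\ref{as:data} give, conditionally on the past,
\[
\E f(x^+)\le f(x)-\gamma\Big(1-\frac{\gamma\Lambda}2\Big)\|\Gsf(x)\|^2+\gamma\beta\|\Gsf(x)\|+\frac{\gamma^2\Lambda\nu^2}{2B}.
\]
\item Sum over $t$ steps, apply Cauchy--Schwarz, and use $f(x^0)-f(x^\circ)\le\frac\Lambda2\|x^0-x^\circ\|^2$. With $q=1-\gamma\Lambda/2\ge1/2$, this gives
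\[
qR^2-\beta R\le\frac T2,\qquad T=\Lambda\Big[\frac{\|x^0-x^\circ\|^2}{\gamma t}+\frac{\gamma\nu^2}B\Big].
\]
Hence $R\le\beta/q+\sqrt{T/(2q)}\le(1+\gamma\Lambda)\beta+\sqrt T$.\hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{thm:cycle}}
\label{app:cycle}

Apply Proposition~\ref{prop:real} with $\eta=\varepsilon b/4$, and let $d$ be large. The field will be a square wave that travels around the $d$ blocks. Constants in $O(\cdot)$ depend only on $\rho$ and $\varepsilon$.

\begin{enumerate}
\item \emph{The field.} Let $\varphi_j=2\pi j/d$, and let $\chi(\varphi)$ be $d\sin\varphi$ clipped to $[-1,1]$. Write
\[
W(\zeta)=1+\sum_j\zeta_je^{\ii\varphi_j}=e^{r+\ii\vartheta}.
\]
On the set $e^{-1}\le|W|\le e$, define $\Fsf_j(\zeta)=\chi(\varphi_j-\vartheta-r)$. This is a Lipschitz function of $W$ on a compact annulus, so it extends to a Lipschitz function $\R^d\to[-1,1]$. Choose $S\ge\max\{S_0,d^2\}$ so large that $\Fsf$ is admissible. By Proposition~\ref{prop:f}, $\zer(\Gsf)\neq\varnothing$.

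\item \emph{The iteration.} Every $\nabla g_i$ vanishes on block-constant images. By Proposition~\ref{prop:real}(a), the iterates therefore remain block-constant, and $\zeta=\zeta(x)$ satisfies
\begin{equation}
\label{eq:dyn}
\zeta^+=\zeta+h(\Usf(\zeta)-\zeta),\qquad\|\Gsf(x)\|=\tau\sqrt m\,\|\zeta-\Usf(\zeta)\|.
\end{equation}
Here $h=\gamma\tau\alpha/(1+\alpha)\le d^{-22}$ may vary between steps. Initially $\zeta=0$ and $r=\vartheta=0$.

\item \emph{The wave keeps moving.} Suppose that $|r|\le1$. For all but $O(1)$ indices,
\[
\Usf_j=b'\operatorname{sign}\sin(\varphi_j-\vartheta-r)+O(1/d),
\]
and the remaining $\Usf_j$ are bounded. The function $e^{\ii\varphi}\operatorname{sign}\sin\varphi$ has bounded variation over a period and average $2\ii/\pi$. Comparing a Riemann sum with its integral gives
\[
W^+=W+h\big(\ii\Omega e^{\ii(\vartheta+r)}+O(1)\big),\qquad\Omega=2db'/\pi.
\]
Taking logarithms, with a Taylor remainder $O(h^2d^2)$, we obtain
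\[
r^+=r+h\big(-\Omega e^{-r}\sin r+O(1)\big),\qquad\vartheta^+=\vartheta+h\big(\Omega e^{-r}\cos r+O(1)\big).
\]
For $0<|r|\le1$ we have $1/4\le e^{-r}\sin(r)/r\le3$. Hence $|r^+|\le(1-h\Omega/4)|r|+O(h)$. For large $d$, induction shows that at every iteration
\begin{equation}
\label{eq:clock}
r=O(1/d),\qquad\vartheta^+=\vartheta+h(\Omega+O(1)).
\end{equation}

\item \emph{The iterates stay small.} The function $\chi$ has average zero and is $d$-Lipschitz. Define
\[
\psi_j(\vartheta)=-\frac{\pi}{2d}\int_0^{\varphi_j-\vartheta}\chi(\varphi)\del\varphi=O(1/d).
\]
By~\eqref{eq:clock},
\[
\psi_j(\vartheta^+)-\psi_j(\vartheta)=h\big(b'\chi(\varphi_j-\vartheta)+O(1/d)\big).
\]
Since $r=O(1/d)$, we have $\Fsf_j=\chi(\varphi_j-\vartheta)=\pm1$ for all but $O(1)$ indices. Therefore $\|\psi(\vartheta^+)-\psi(\vartheta)-h\Usf\|=O(h)$, and~\eqref{eq:dyn} yields
\[
\|\zeta^+-\psi(\vartheta^+)\|\le(1-h)\|\zeta-\psi(\vartheta)\|+O(h).
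\]
It follows that $\|\zeta\|=O(1)$ at every iteration.

\item On the other hand, $\|\Usf(\zeta)\|\ge b'\sqrt d-O(1)$. By~\eqref{eq:dyn}, for all $k$ and all large $d$,
\[
\|\Gsf(x^k)\|\ge\tau\sqrt m\,\big(b'\sqrt d-O(1)\big)\ge(1-\varepsilon)\tau b\sqrt n.\tag*{$\square$}
\]
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Apply Proposition~\ref{prop:real} with $\eta=\varepsilon b/8$ and $S=d$, where $d$ is large. Set
\[
\omega=\varepsilon b/160,\qquad K=\lfloor\omega\sqrt d/4\rfloor,\qquad N=2^K.
\]
We hide a list of $N$ sign vectors. At $\zeta$, the field uses only vectors that come after all those strongly correlated with $\zeta$. Averaging these vectors would shorten the field and lose the sharp constant. Instead, each coordinate selects its vector by a binary search with its own tolerance.

\begin{enumerate}
\item \emph{The field.} Let $s=(s^1,\dots,s^N)$ with $s^k\in\{-1,0,1\}^d$. For $\zeta\in\R^d$, let $\hat\zeta=\zeta/\max\{1,\|\zeta\|\}$ and define
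\[
a_k(\zeta)=\max_J\frac{\langle s^k_J,\hat\zeta_J\rangle}{\omega\sqrt d\,(\|\hat\zeta_J\|^2+1/K)},\qquad T_k(\zeta)=\max_{l\ge k}a_l(\zeta).
\]
Here $J$ ranges over the nonempty intervals in $\{1,\dots,d\}$, and the subscript denotes restriction to $J$.

For $u\in(0,1]$, define an index $k(u,\zeta)$ as follows. Start with $[p,q]=[1,N]$. While $p<q$, examine $k=\lfloor(p+q)/2\rfloor$:
\begin{itemize}
\item if $T_k\le2-u$, set $q=k$;
\item if $T_k\ge2+u$, set $p=k+1$;
\item otherwise stop and return $k$.
\end{itemize}
If $p=q$ is reached, return $p$. The field is
\[
\Fsf^s_j(\zeta)=d\int_{(j-1)/d}^{j/d}s_j^{k(u,\zeta)}\del u.
\]
For fixed $\zeta$, all searches follow one common sequence of at most $K$ examined indices until they stop, and a larger $u$ stops no later. Hence $(0,1]$ splits into at most $K+1$ intervals on which $k(\cdot,\zeta)$ is constant.

\item \emph{Admissibility.} The map $\zeta\mapsto\hat\zeta$ is nonexpansive. The factor $\langle s_J^k,\hat\zeta_J\rangle/\sqrt d$ is bounded by $1$ and is $1$-Lipschitz. The factor $(\|\hat\zeta_J\|^2+1/K)^{-1}$ is bounded by $K$ and is $2K^2$-Lipschitz. So $a_k$ and $T_k$ have Lipschitz constant at most $3K^2/\omega\le d/2$.

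Put $\delta=d\|\zeta-\zeta'\|/2$. The searches at $\zeta$ and $\zeta'$ agree unless $u$ is within $\delta$ of $|T_k(\zeta)-2|$ for one of the at most $K$ indices examined at $\zeta$. Such $u$ form a set of measure at most $2K\delta$. Therefore
\[
\|\Fsf^s(\zeta)-\Fsf^s(\zeta')\|_1\le4dK\delta\le d^3\|\zeta-\zeta'\|.
\]

\item \emph{The field is nearly a sign vector and has little correlation with $\zeta$.} Suppose that all $s^k\in\{-1,1\}^d$ and $a_N(\zeta)\le1$. Write $\Fsf=\Fsf^s(\zeta)$. Every returned index satisfies $a_k\le T_k\le3$. Indeed, an early stop has $|T_k-2|<1$, and the search maintains $T_q\le2$.

By step (a), after removing at most $K$ coordinates, the rest split into at most $K+1$ intervals $J$. On each of them, $\Fsf_J=s^k_J$ for a returned index $k$. Thus $\|\Fsf\|^2\ge d-K$ and
\[
\langle\Fsf,\hat\zeta\rangle\le3\omega\sqrt d\Big(1+\frac{K+1}K\Big)+\sqrt K\le10\omega\sqrt d.
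\]
If $\|\zeta\|\le2\sqrt d$, it follows that
\[
\sqrt d\,\|\zeta-b'\Fsf\|\ge\langle\Fsf,b'\Fsf-\zeta\rangle\ge b'(d-K)-20\omega d.
\]
If $\|\zeta\|>2\sqrt d$, then $\|\zeta-b'\Fsf\|\ge\sqrt d$, because $b'\le1$. In both cases,
\begin{equation}
\label{eq:gap}
\|\zeta-b'\Fsf\|\ge(1-\varepsilon/4-o(1))\,b\sqrt d.
\end{equation}
Here and below, $o(\cdot)$ refers to $d\to\infty$ and is uniform in $s$ and in the point considered.

\item \emph{The residual is large.} Let $s$ be as in step (c), and let $y\in\R^n$ satisfy $a_N(\zeta(y))\le1$. Write $\Hsf=\Hsf^{\Fsf^s}$ and $y_\perp=y-\Psf y$. Proposition~\ref{prop:real}(a) gives $\|\Usf-b'\Fsf\|\le3\sqrt K+Cd^{-1/4}=o(\sqrt d)$. By~\eqref{eq:gap},
\[
\|\Hsf(\Psf y)\|\ge(1-\varepsilon/4-o(1))\,b\sqrt n.
\]
The vectors $y_\perp$ and $\Hsf(\Psf y)$ are orthogonal, so
\[
\|Ly_\perp+\tau\Hsf(\Psf y)\|\ge\tfrac\varepsilon2L\|y_\perp\|+\big(1-\tfrac\varepsilon2\big)\tau\|\Hsf(\Psf y)\|.
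\]
By Proposition~\ref{prop:real}(b), $\Gsf(y)=Ly_\perp+\tau\Hsf(y)$ differs from the vector on the left by at most $C\tau\|y_\perp\|+\tau\,o(\sqrt n)$. For $L\ge2C\tau/\varepsilon$ and large $d$, we conclude that
\begin{equation}
\label{eq:large}
a_N(\zeta(y))\le1\quad\Longrightarrow\quad\|\Gsf(y)\|\ge(1-\varepsilon)\beta.
\end{equation}

\item \emph{The answers to queries.} Let $s[k]=(s^1,\dots,s^k,0,\dots,0)$. We claim that
\begin{equation}
\label{eq:chain}
T_k(\zeta)\le1\quad\Longrightarrow\quad\Fsf^s(\zeta)=\Fsf^{s[k]}(\zeta).
\end{equation}
The search depends only on the numbers $\max\{T_l,1\}$, which are then the same for $s$ and $s[k]$. It moves left at every examined index $l\ge k$, so it returns an index at most $k$. This proves~\eqref{eq:chain}.

Let $k_s(y)$ be the least $k$ with $T_k(\zeta(y))\le1/2$, or $N$ if there is none. Define $\widetilde\Dsf_s(y)$ to be the value at $y$ of the ideal denoiser for the field $\Fsf^{s[k]}$, where $k=k_s(y)$. Since $T_k$ is $(d/2)$-Lipschitz, \eqref{eq:chain} shows that this field agrees with $\Fsf^s$ within distance $1/d$ of $\zeta(y)$. When $k=N$, the two fields are identical. By Proposition~\ref{prop:real}(c), for all $y$,
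\[
\|\widetilde\Dsf_s(y)-\Dsf_\rho^{\Fsf^s}(y)\|\le5\sqrt n\,e^{-d^2/18}\le e^{-n}.
\]

\item \emph{Each query reveals at most one vector.} Draw all entries of $s$ independently and uniformly from $\{-1,1\}$. Let $\zeta$ be independent of $s^l$. Hoeffding's inequality, the bound $(\|\hat\zeta_J\|^2+1/K)^2\ge4\|\hat\zeta_J\|^2/K$, and a union bound over $J$ give
\begin{equation}
\label{eq:hoeffding}
\Pr\big[a_l(\zeta)>\tfrac12\big]\le d^2e^{-\omega^2d/(2K)}\le d^2e^{-8K}.
\end{equation}
Fix a deterministic algorithm with $t\le N-1$ queries, padding with dummy queries if necessary. Simulate it by answering its $i$th query $y^i$ with $\widetilde\Dsf_{s[i]}(y^i)$, and call its output $y^{t+1}$. In this simulation, $y^i$ depends only on $s^1,\dots,s^{i-1}$. By~\eqref{eq:hoeffding}, except with probability $N^2d^2e^{-8K}\le e^{-K}$, we have
\[
a_l(\zeta(y^i))\le\tfrac12\qquad\text{for all }i\le t+1\text{ and all }l\ge i.
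\]
On this event, $k_s(y^i)=k_{s[i]}(y^i)\le i$, so every simulated answer equals $\widetilde\Dsf_s(y^i)$. The simulation is therefore the true run. Its output satisfies $a_N(\zeta(y^{t+1}))\le1/2$, and~\eqref{eq:large} applies.

For a randomized algorithm, averaging over its random choices gives one fixed $s$ for which the exceptional probability is at most $e^{-K}$. With $c=\omega/(8\sqrt m)$ and $d$ large, we have $e^{c\sqrt n}\le N-1$ and $e^{-K}\le e^{-c\sqrt n}$. This proves claim (c) of the theorem.

\item \emph{The remaining claims.} Since $m\ge2$, we have $\alpha/2=d^{-11}/2\ge n^{-11}$. Together with step (e), this proves claim (a). By Proposition~\ref{prop:f}, $\zer(\Gsf)$ is nonempty and $f$ is $(\tau\alpha/3)$-strongly convex. Proposition~\ref{prop:real}(a) and~\eqref{eq:bias} give $\|\nabla f(0)\|\le3\tau\sqrt n$. At $x^\circ$ and at every zero of $\Gsf$, we have $\|\nabla f\|\le\tau\sqrt n$. These points therefore have norm at most $12\sqrt n/\alpha\le n^{12}$, which proves claim (b).\hfill$\square$
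\end{enumerate}

\end{document}
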